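# Optimal Convergence Rates for Convex Regularization in Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regularization gives Monte-Carlo Tree Search (MCTS) a smooth backup and a natural stochastic tree policy. Dam et al. (2021) state that, for every strongly convex regularizer, their strategy E3W returns a wrong action after $n$ simulations with probability at most $Cn\exp(-cn/\log^3 n)$, with unspecified constants. In this paper, we determine the attainable rate in their model. First, we give a tree policy that works with every convex regularizer. For all $\varepsilon$ at once, it misses the root value by more than $\varepsilon$ with an exponent of order $n\varepsilon^2/(\sigma^2 d(\varepsilon)\log L)$. Here $\sigma$ is the noise level, $L$ is the number of leaves, and $d(\varepsilon)$ is the $\chi^2$-capacity of the set of $\varepsilon$-optimal policies. We prove a similar bound for the root action, and show that neither the capacity nor the logarithm can be removed. Second, under strong convexity, the exponent for small $\varepsilon$ can be made arbitrarily close to the optimal $n\varepsilon^2/(2\sigma^2)$, whatever the size of the tree. Finally, we find the exact worst-case order of the exponent of E3W itself. It is $n/\log n$ for maximum entropy, which improves the stated bound, and $n/\log^D n$ for Tsallis entropy at depth $D$, which refutes it for $D\ge4$.

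## 1. Introduction

Monte-Carlo Tree Search (MCTS) chooses an action by running simulations and backing up their outcomes through a tree (Coulom, 2006; Kocsis & Szepesvári, 2006). Simulations are costly, so it matters how fast the probability of error falls with their number $n$. Xiao et al. (2019) used softmax backups in the MENTS algorithm and gave a bound of order $n\exp(-cn/\log^3n)$ for the root action. Dam et al. (2021) extended the method to strongly convex regularizers through the Legendre-Fenchel transform. They state the same bound for the action, and $C\exp(-cn/\log^2n)$ for a fixed error in the root value. Painter et al. (2023) later proved bounds $Ce^{-kn}$ for Boltzmann tree policies with bounded returns. Their constant $k$ comes from a lower bound on all action probabilities, which sparse regularizers do not provide. None of these results identifies the constant in the exponent, and this constant is the real difficulty. Uniform sampling of the $L$ leaves already gives an exponent linear in $n$, but it is divided by $L$, which is exponential in the depth.

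In this paper, we keep the regularized backup and change the exploration. We show that the cost of estimating the root value is governed by a capacity $d(\varepsilon)\in[1,L]$, which measures how well one tree policy can cover all $\varepsilon$-optimal policies. Our tree policy adapts to this capacity without knowing the instance, the accuracy or the noise level, at the optimal price $\log L$. Strong convexity is not needed for this. When it holds, the size of the tree disappears from the leading term of the error. We then evaluate the capacity for maximum and relative entropy, and bound it for Tsallis entropy. Finally, we determine the rate of the original strategy E3W, which shows that a change of tree policy is necessary.

## 2. Preliminaries

### 2.1 Markov Decision Processes

We use the model analyzed by Dam et al. (2021). Transitions are deterministic, and the states form a complete tree with root $s_0$, depth $D\ge1$, $K\ge2$ actions per node and $L=K^D$ leaves. The child of $s$ under action $a$ is $sa$. A simulation descends to a leaf $\ell$ and returns an independent draw from a distribution with mean $\mu_\ell$ and $\sigma^2$-subgaussian noise.

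Each internal node has a known continuous convex regularizer $\Omega_s$ on the action simplex. It includes the temperature and may be zero. Its Legendre-Fenchel transform is $\Omega_s^*(q)=\max_\pi\{\langle\pi,q\rangle-\Omega_s(\pi)\}$. The regularized backup of leaf values $x\in\mathbb R^L$ is

$$V_x(\ell)=x_\ell,\qquad Q_x(s,a)=V_x(sa),\qquad V_x(s)=\Omega_s^*(Q_x(s,\cdot)).$$

We write $F(x)=V_x(s_0)$ and $V^*=F(\mu)$. The gap of a root action is $\Delta_a=\max_bQ_\mu(s_0,b)-Q_\mu(s_0,a)$.

Deterministic rewards on edges and a discount $\gamma$ fit this model. One moves the discounted return of each path to its leaf and multiplies the regularizers at depth $h$ by $\gamma^h$.

### 2.2 Monte-Carlo Tree Search and E3W

E3W keeps the vector $x$ of running leaf averages, with $x_\ell=0$ before the first visit. At a node with $N(s)$ previous visits, it draws an action from

$$(1-\lambda_s)\nabla\Omega_s^*(Q_x(s,\cdot))+\frac{\lambda_s}{K},\qquad \lambda_s=\min\Big\{1,\frac{c_0K}{\log(N(s)+1)}\Big\},$$

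where $c_0>0$ is a parameter. After $n$ simulations it returns

$$V_n=F(x),\qquad a_n\in\arg\max_aQ_x(s_0,a).\tag{1}$$

With maximum entropy this is MENTS, and with Tsallis entropy it is TENTS.

## 3. Regularized Monte-Carlo Tree Search at the optimal rate

An accurate root value requires more than evaluating the optimal policy. The search must also rule out that another policy is substantially better. We make this precise by writing the whole tree as one Legendre-Fenchel transform.

### 3.1 Legendre-Fenchel transform of the tree

We identify a policy with the distribution $w$ of the leaf it reaches, and denote the simplex of these distributions by $\mathcal P$. Let $w(s)$ be the mass below $s$, and let $\pi_s(a)=w(sa)/w(s)$. Define

$$\Psi(w)=\sum_sw(s)\Omega_s(\pi_s),\qquad g_x(w)=F(x)-\langle w,x\rangle+\Psi(w),$$

where terms with $w(s)=0$ vanish. The function $\Psi$ is a dilated regularizer (Hoda et al., 2010). It is continuous and convex, being a sum of perspective functions. The number $g_x(w)$ is the regularized suboptimality of $w$.

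If every $\Omega_s$ is $\alpha$-strongly convex for $\|\cdot\|_1$, we set $\Lambda=D/\alpha$. Otherwise we set $\Lambda=\infty$.

**Proposition 1.** *We have $F(x)=\max_{w\in\mathcal P}\{\langle w,x\rangle-\Psi(w)\}$, so $F$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Let $w_x$ be a maximizer. If $\Lambda<\infty$, the following hold.*

- *Smoothness:* $0\le F(x+\xi)-F(x)-\langle w_x,\xi\rangle\le\frac\Lambda2\|\xi\|_\infty^2$.
- *Growth:* $g_x(w)\ge\|w-w_x\|_1^2/(2\Lambda)$.
- *Stability:* $\|w_{x+\xi}-w_x\|_1\le\Lambda\|\xi\|_\infty$.

We write $w^*=w_\mu$.

### 3.2 Capacity and tree policy

For $w,\omega\in\mathcal P$, let $\chi(w,\omega)=\sum_\ell w_\ell^2/\omega_\ell\in[1,\infty]$, with $0/0=0$. This is one plus the $\chi^2$-divergence. The set of $r$-optimal policies and its *capacity* are

$$W_x(r)=\{w\in\mathcal P:g_x(w)\le r\},\qquad d_x(r)=\min_{\omega\in\mathcal P}\ \sup_{w\in W_x(r)}\chi(w,\omega).$$

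The minimum exists by lower semicontinuity. The uniform $\omega$ shows that $d_x(r)\le L$. The logarithm of $d_x(r)$ is an information radius of order two (Sibson, 1969). We abbreviate $d=d_\mu$.

We call $\omega$ a *design for $(x,R)$* if $\chi(\cdot,\omega)\le18R$ on every set $W_x(r)$ with $d_x(r)\le R$. A design always exists, even without the factor $18$. Indeed, for these $r$, the sets $\{\omega:\sup_{W_x(r)}\chi(\cdot,\omega)\le R\}$ are nonempty, compact and nested. The slack permits the explicit formula of Section 4.1.

To *sample with* a positive vector $N\in\mathbb R^L$ means to run $\lceil N_\ell\rceil$ new simulations to each leaf $\ell$ and to form the averages of these new outcomes.

**Capacity Halving Tree Search (CHTS).** The inputs are the budget $n$ and an exploration fraction $\lambda\in(0,1)$. Put $J=\lceil\log_4L\rceil$ and $m=\lambda n/(9J)$, and assume $m\ge L$.

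1. **Exploration for the value.** Let $\omega^J$ be uniform. For $j=J,\dots,1$, sample with $m\omega^j+(m/L)\mathbf 1$ to obtain $x^j$. If $j>1$, let $\omega^{j-1}$ be a design for $(x^j,4^{j-1})$.
2. **Exploration for the action.** Repeat step 1 with the root regularizer replaced by zero. Call the resulting policies $\bar\omega^J,\dots,\bar\omega^1$.
3. **Evaluation.** Obtain $x$ by sampling with
$$N=(1-\lambda)\,n\,w_{x^J}+m\sum_{j=1}^J(\omega^j+\bar\omega^j).\tag{2}$$
4. **Backup.** Return $V_n$ and $a_n$ as in (1).

Steps 1 and 2 use at most $2J(2m+L)\le6Jm$ simulations, and step 3 uses at most $(1-\lambda)n+3Jm$. The total is at most $n$.

Like E3W, the allocation (2) mixes the regularized policy with exploration. Here the mixing applies to whole trajectories, and the exploration is aimed at policies that still look competitive.

### 3.3 Convergence rate to the regularized objective

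In this subsection, $c$ and $C$ are positive absolute constants. Define

$$n_0(\varepsilon)=\frac{CJL}{\lambda}\Big(1+\sigma^2\log(2L)\min\Big\{\frac1{\varepsilon^2},\frac\Lambda\varepsilon\Big\}\Big).$$

**Theorem 1.** *For all convex regularizers, all $\varepsilon>0$ and all $n\ge n_0(\varepsilon)$, CHTS satisfies*

$$\mathbb P\big(|V_n-V^*|>\varepsilon\ \text{ or }\ g_\mu(w_x)>\varepsilon\big)\le5J\exp\Big(-\frac{c\lambda n\varepsilon^2}{\sigma^2d(\varepsilon)J}\Big).$$

For the root action, let $d_a$ be the capacity of the subtree below $a$, which equals $1$ for a leaf. Put

$$\varepsilon_a=\max\{\varepsilon,\Delta_a\},\qquad H(\varepsilon)=\sum_a\frac{d_a(\varepsilon_a)}{\varepsilon_a^2}.$$

**Theorem 2.** *Under the same conditions,*

$$\mathbb P(\Delta_{a_n}\ge\varepsilon)\le3K^2J\exp\Big(-\frac{c\lambda n}{\sigma^2H(\varepsilon)J}\Big).$$

*With $\varepsilon$ equal to the smallest positive gap, this bounds the probability of returning a suboptimal action.*

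One run satisfies both theorems for every $\varepsilon$. If the budget is unknown, restarting with doubled budgets preserves them with $n/4$ in place of $n$.

Under strong convexity, the same run also has a sharp leading term.

**Theorem 3.** *Let $\Lambda<\infty$, $n\ge9JL/\lambda$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$|V_n-V^*|\le\sigma\sqrt{\frac{2\log(4/\delta)}{(1-\lambda)n}}+\frac{27\Lambda\sigma^2JL\log(8L/\delta)}{\lambda n}.$$

Call $\liminf_n-\frac1n\log\mathbb P(E_n)$ the *exponent* of a sequence of events, and let $I_\mu(\varepsilon)$ be the exponent of $\{|V_n-F(\mu)|>\varepsilon\}$. Taking $\delta$ exponentially small in Theorem 3 gives

$$\liminf_{\varepsilon\to0}\frac{I_\mu(\varepsilon)}{\varepsilon^2}\ge\frac{1-\lambda}{2\sigma^2}.\tag{3}$$

The right-hand side does not depend on the depth, the branching factor or the regularizer.

### 3.4 Lower bounds

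A *planner* is any adaptive, possibly randomized, rule for choosing simulations and returning an answer. Let $T$ be the number of simulations it uses.

**Theorem 4.** *Fix any tree and any convex regularizers. Let the leaves be Gaussian with variance $\sigma^2$.*

*(a) For every planner, $\mu$ and $\varepsilon>0$, there is an instance $\nu$ such that the probabilities of a value error larger than $\varepsilon$ under $\mu$ and under $\nu$ sum to at least*

$$\frac12\exp\Big(-\frac{8\varepsilon^2\,\mathbb E_\mu T}{\sigma^2d_\mu(\varepsilon)}\Big).$$

*If $\mu$ has a unique best action $a^*$, the same holds for returning a suboptimal action, with $d_\mu(\varepsilon)/\varepsilon^2$ replaced by $\sum_{a\ne a^*}d_a(\Delta_a)/\Delta_a^2$.*

*(b) Suppose that planners with budgets $n=1,2,\dots$ satisfy $I_\mu(\varepsilon)\ge\varepsilon^2/(\kappa\sigma^2d_\mu(\varepsilon))$ for all $\mu,\varepsilon$. Then $\kappa\ge\frac1{32}\log L$. If instead $\{\Delta_{a_n}\ge\varepsilon\}$ has exponent at least $1/(\kappa\sigma^2H(\varepsilon))$ for all $\mu,\varepsilon$, then $\kappa\ge\frac1{128}\log(1+L/4)$.*

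*(c) If planners with budgets $n=1,2,\dots$ are consistent for the value on every instance, then $I_\mu(\varepsilon)\le\varepsilon^2/(2\sigma^2)$ for all $\mu,\varepsilon$.*

By (a), a planner that is always $\varepsilon$-accurate with probability $1-\delta$ needs at least $\sigma^2d(\varepsilon)\log(1/(4\delta))/(8\varepsilon^2)$ expected simulations on *each* instance. By (b), the factor $J$ in the exponents of Theorems 1 and 2 has the optimal order. By (c), the constant in (3) is optimal up to the factor $1-\lambda$.

## 4. Entropy regularizers

We now consider the three regularizers studied by Dam et al. (2021), with a common temperature $\tau$ at all nodes. For relative entropy we use a fixed prior $p_s$ of full support, whereas they use the previous policy.

| Entropy | Regularizer $\Omega_s(\pi)$ | $\Lambda$ |
|---|---|---|
| Maximum | $\tau\sum_a\pi_a\log\pi_a$ | $D/\tau$ |
| Relative | $\tau\,\mathrm{KL}(\pi,p_s)$ | $D/\tau$ |
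| Tsallis | $\frac\tau2(\sum_a\pi_a^2-1)$ | $KD/\tau$ |

### 4.1 Capacity analysis

The following estimates make Theorems 1 and 2 explicit.

**Corollary 1** (Strongly convex capacity). $d(\varepsilon)\le\big(1+\sqrt{L\Lambda\varepsilon/2}\big)^2$.

For maximum and relative entropy, define

$$\Gamma_\ell=\tau\log\Big(1+\frac{e^{\varepsilon/\tau}-1}{w_\ell^*}\Big),\qquad S(\varepsilon)=\sum_\ell\frac{\varepsilon^2}{\Gamma_\ell^2}.$$

Raising $\mu_\ell$ by $\Gamma_\ell$ raises the root value by exactly $\varepsilon$.

**Corollary 2** (Maximum and relative entropy capacity). *We have $\max\{1,S(\varepsilon)\}\le d(\varepsilon)\le9(1+S(\varepsilon))$. The upper bound is achieved with $\omega_\ell\propto w^*_\ell+\varepsilon^2/\Gamma_\ell^2$.*

For Tsallis entropy, the optimal policy is $\pi_s^*(a)=(Q_\mu(s,a)-\theta_s)_+/\tau$ for a threshold $\theta_s$. Let $\zeta_\ell$ be the sum of $(\theta_s-Q_\mu(s,a))_+$ along the path to $\ell$.

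**Corollary 3** (Tsallis entropy capacity).

$$d(\varepsilon)\le\bigg(1+\sqrt{\sum_\ell\min\Big\{\frac{KD\varepsilon}\tau,\frac{2\varepsilon^2}{\zeta_\ell^2}\Big\}}\bigg)^2.$$

**Remarks.** Corollary 3 quantifies the benefit of sparsity: leaves far below the thresholds contribute little.

Corollary 2 supplies the designs of CHTS, which are needed only for $1\le R<L$. Compute $S(r)$ with $x$ in place of $\mu$. Each $\Gamma_\ell$ is concave in $r$ and vanishes at zero, so $S$ is nondecreasing. It is continuous, and runs from $\|w_x\|_2^2<1$ to $L$. Let $\hat r$ be the largest solution of $S(r)=R$. Then $d_x(r)\le R$ implies $r\le\hat r$. Since $9(1+R)\le18R$, the policy of Corollary 2 at level $\hat r$ is a design. Finding it is a scalar bisection with cost $O(L)$ per step.

### 4.2 Error analysis of E3W

In the next theorem, $p_n$ denotes either $\mathbb P(|V_n-V^*|>\varepsilon)$ or $\mathbb P(\Delta_{a_n}>0)$ under E3W. The positive constants may depend on everything except $n$.

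**Theorem 5.** *The following hold for all large $n$.*

*(a) For every strongly convex regularizer, $p_n\le\exp(-cn/\log^Dn)$.*

*(b) For maximum entropy, $p_n\le\exp(-cn/\log n)$ at every depth.*

*(c) For every $D$ there are $\tau,\varepsilon>0$ and a binary tree of depth $D$, with Gaussian leaves and means in $[0,1]$, on which both orders are attained for every $c_0>0$. Tsallis entropy gives $p_n\ge\exp(-Cn/\log^Dn)$, and maximum entropy gives $p_n\ge\exp(-Cn/\log n)$.*

Part (b) improves the subgaussian guarantee for MENTS from $\log^3n$ to $\log n$ without changing the algorithm. The lower bound for MENTS uses unbounded noise, so it is compatible with Painter et al. (2023).

Part (c) shows that, for Tsallis entropy, Theorem 1 of Dam et al. (2021) fails when $D\ge3$, and their Theorem 2 fails when $D\ge4$. Their induction uses $N(sa)\ge\frac12\pi_s^*(a)N(s)$, which gives nothing when $\pi_s^*(a)=0$.

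## 5. Related Work

The regularized backup and E3W are due to Dam et al. (2021), building on Geist et al. (2019) and Xiao et al. (2019). The same rates are restated in Dam et al. (2022). For softmax at depth one, Xiao et al. show that sampling from the regularized policy is asymptotically optimal in mean squared error. Theorem 3 carries that idea to all depths, all strongly convex regularizers and tail probabilities. Feldman & Domshlak (2014) and Painter et al. (2023) obtain exponents linear in $n$ and allow stochastic transitions, but do not identify the optimal exponent. Grill et al. (2019) and Dam (2026) study regularized planning on arbitrary state spaces, with costs $\tilde O(\varepsilon^{-4})$ and $\tilde O(\varepsilon^{-3})$. The $1/\varepsilon$ term in $n_0$ reflects the fast rates known for strongly regularized problems (Tiapkin et al., 2023).

Our exploration draws on the bandit literature. Halving over phases comes from Karnin et al. (2013), and guarantees for all accuracies at once appear in Zhao et al. (2023). Minimax designs are used for linear bandits by Soare et al. (2014) and Fiez et al. (2019). The closest algorithm is Fixed Budget Peace (Katz-Samuels et al., 2020), from which we take the idea of shrinking a design complexity by a constant factor per phase. That method identifies the best of finitely many items. Its exponent includes a Gaussian width, which can exceed the design complexity by a factor of the dimension. We treat a continuum of policies and estimate the value, and the corresponding term enters only $n_0$.

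The need for a logarithm under a fixed budget was discovered for best-arm identification by Carpentier & Locatelli (2016); see also Degenne (2023). Theorem 4(b) adapts their arm-flipping construction, and Theorem 4(c) is the argument of Bahadur (1960). Baharav et al. (2024) estimate a softmax by adaptive sampling, and Li et al. (2026) study fixed-budget search in unregularized max-min trees.

## 6. Conclusion

The error exponent of regularized MCTS is governed by the capacity of the near-optimal policies, and adapting to this capacity costs a factor of order $\log L$. With strong convexity, small errors in the root value are essentially as unlikely as for the mean of a single random variable. E3W has weaker worst-case rates, whose orders we determined for maximum and Tsallis entropy.

Our results assume deterministic transitions and a budget large enough to visit every leaf. We do not claim that $n_0$ is optimal, and Theorem 4(a) does not cover the best action's own term in $H$. Designs use no simulations, but we give an efficient way to compute them only for maximum and relative entropy.

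## A. Proofs

We first prove Proposition 1. Lemmas 1 and 2 then extend bounds from near-optimal policies to all policies, and Lemma 3 controls one phase of sampling. Theorems 1 and 2 follow by induction over the phases, and Theorem 3 by linearizing the backup. We finish with the lower bounds, the corollaries and E3W.

Throughout, $\|v\|_{1/N}^2=\sum_\ell v_\ell^2/N_\ell$, and $e_\ell$ is a coordinate vector.

**Proof of Proposition 1.** Telescoping over the tree gives

$$g_x(w)=\sum_sw(s)\big[V_x(s)-\langle\pi_s,Q_x(s,\cdot)\rangle+\Omega_s(\pi_s)\big].\tag{4}$$

Each bracket is nonnegative and vanishes for a maximizing $\pi_s$. This proves the formula for $F$, and likewise for every subtree.

Strong convexity gives

$$\Omega_s^*(q+v)\le\Omega_s^*(q)+\langle\nabla\Omega_s^*(q),v\rangle+\|v\|_\infty^2/(2\alpha).$$

When $x$ changes by $\xi$, every node value changes by at most $\|\xi\|_\infty$. Applying the inequality through the $D$ levels gives the upper smoothness bound. The lower one follows by evaluating the maximum at $w_x$.

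Next, $g_{x+\xi}(w)\ge0$ and smoothness give $g_x(w)\ge\langle w-w_x,\xi\rangle-\frac\Lambda2\|\xi\|_\infty^2$. Maximizing over $\xi$ proves growth. Stability follows from growth and the identity

$$g_x(w_{x+\xi})+g_{x+\xi}(w_x)=\langle w_{x+\xi}-w_x,\xi\rangle.\qquad\square$$

**Lemma 1.** *If $\chi(\cdot,\omega)\le R$ on $W_x(r)$, then $\chi(w,\omega)\le R\max\{1,g_x(w)/r\}^2$ for all $w\in\mathcal P$. In particular, $d_x(tr)\le t^2d_x(r)$ for $t\ge1$.*

**Proof.** Let $t=\max\{1,g_x(w)/r\}$. By convexity, $w'=w/t+(1-1/t)w_x$ lies in $W_x(r)$. Moreover $0\le w\le tw'$ coordinatewise, so $\chi(w,\omega)\le t^2\chi(w',\omega)$. $\square$

Call $x$ *$r$-accurate* if $|\langle w,x-\mu\rangle|\le r/8$ for all $w\in W_\mu(r)$.

**Lemma 2.** *If $x$ is $r$-accurate, then $|F(x)-F(\mu)|\le r/8$, every maximizer $w_x$ has $g_\mu(w_x)\le r/4$, and*

$$W_\mu(r/2)\subseteq W_x(3r/4)\subseteq W_\mu(r).$$

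**Proof.** Put $\xi=x-\mu$. Given $w$, let $t=\max\{1,g_\mu(w)/r\}$. As in Lemma 1, $w=tw'-(t-1)w^*$ with $w'\in W_\mu(r)$. Hence $|\langle w,\xi\rangle|\le(2t-1)r/8$. It follows that

$$F(x)-F(\mu)=\max_w\{\langle w,\xi\rangle-g_\mu(w)\}\in[-r/8,r/8].$$

Since $g_x(w)-g_\mu(w)=F(x)-F(\mu)-\langle w,\xi\rangle$, we obtain

$$|g_x(w)-g_\mu(w)|\le\tfrac14\max\{r,g_\mu(w)\}.$$

This inequality gives the remaining claims. $\square$

**Lemma 3.** *Let $P\subseteq W\subseteq\mathcal P$, with $P$ finite and every point of $W$ within $\ell_1$-distance $b$ of the convex hull of $P$. Let $x$ be obtained by sampling with a fixed $N$ such that $N_\ell\ge m/L$ for all $\ell$ and $\|w\|_{1/N}\le\rho$ on $W$. For $y>0$, with probability at least $1-(2|P|+e)e^{-y^2/4}$,*

$$\sup_{w\in W}|\langle w,x-\mu\rangle|\le3\sigma\rho y+\sigma b\sqrt{2L\log(2L)/m}.$$

**Proof.** Put $\xi=x-\mu$. The variables $z_\ell=\sqrt{N_\ell}\,\xi_\ell/\sigma$ are independent and $1$-subgaussian. Outside an event of probability $2|P|e^{-y^2/2}$, we have $|\langle w',\xi\rangle|\le\sigma\rho y$ for all $w'\in P$, and hence on the convex hull of $P$.

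Let $t=\sqrt{2\log(2L)}$ and $\tilde z_\ell=(|z_\ell|-t)_+$. Then $\mathbb P(\tilde z_\ell>u)\le e^{-u^2/2}/L$ for $u\ge0$, so

$$\mathbb Ee^{\tilde z_\ell^2/4}\le1+\frac1L\int_0^\infty\frac u2e^{-u^2/4}\,du=1+\frac1L.$$

Independence and Markov's inequality give $\mathbb P(\|\tilde z\|_2>y)\le e^{1-y^2/4}$.

Write $w\in W$ as $w'+v$, with $w'$ in the convex hull of $P$ and $\|v\|_1\le b$. Then $\|v\|_{1/N}\le2\rho$. When $\|\tilde z\|_2\le y$,

$$|\langle v,\xi\rangle|\le\sigma\sum_\ell\frac{|v_\ell|(t+\tilde z_\ell)}{\sqrt{N_\ell}}\le\sigma tb\sqrt{L/m}+2\sigma\rho y.\qquad\square$$

**Proof of Theorem 1.** Write $d=d(\varepsilon)$ and $k=\min\{J,1+\lceil\log_4d\rceil\}$, so that $4^k\le16d$. For $k\le j\le J$, let $r_j=2^{j-k}\varepsilon$, and consider the property

$$\chi(w,\omega^j)\le18\cdot4^j\quad\text{for all }w\in W_\mu(r_j).\tag{$5_j$}$$

It holds for $j=J$, because $\omega^J$ is uniform and $L\le4^J$.

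*From coverage to accuracy.* Suppose that $(5_j)$ holds, and sample with any $N$ that is determined by the past and satisfies $N\ge m\omega^j$ and $N\ge(m/L)\mathbf 1$. Conditionally on the past, apply Lemma 3 with

$$W=W_\mu(r_j),\qquad P=\{w^*\},\qquad b=\min\{2,\sqrt{2\Lambda r_j}\},\qquad\rho^2=18\cdot4^j/m.$$

The value of $b$ comes from the growth property. We have

$$\frac{\rho}{r_j}\le\frac{17}\varepsilon\sqrt{\frac dm},\qquad\frac{b^2}{r_j^2}\le4\min\Big\{\frac1{\varepsilon^2},\frac\Lambda\varepsilon\Big\}.$$

With $y=\varepsilon\sqrt{m/d}/(816\sigma)$, the first term in Lemma 3 is at most $r_j/16$. So is the second, provided that

$$m\ge2048\,\sigma^2L\log(2L)\min\{\varepsilon^{-2},\Lambda/\varepsilon\}.$$

This condition and $m\ge L$ follow from $n\ge n_0(\varepsilon)$. The sample is therefore $r_j$-accurate, except with conditional probability at most $5e^{-y^2/4}$.

*From accuracy to coverage.* Suppose that $j>k$ and that $x^j$ is $r_j$-accurate. Then $k<J$, so $d\le4^{k-1}$. Lemmas 2 and 1 give

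$$d_{x^j}(3r_j/4)\le d_\mu(r_j)\le4^{j-k}d\le4^{j-1}.$$

By the definition of a design, $\chi(\cdot,\omega^{j-1})\le18\cdot4^{j-1}$ on $W_{x^j}(3r_j/4)$. By Lemma 2, this set contains $W_\mu(r_{j-1})$. Thus $(5_{j-1})$ holds.

*Conclusion.* Apply these two steps for $j=J,\dots,k+1$. Then apply the first step with $j=k$ to the allocation (2), which dominates both $m\omega^k$ and $m\omega^J$. At most $J$ samples are involved. The final vector $x$ is therefore $\varepsilon$-accurate, except with probability at most $5Je^{-y^2/4}$. Lemma 2 and $m=\lambda n/(9J)$ finish the proof. $\square$

A bar will denote quantities of the tree whose root regularizer is zero. Write $w=\sum_a\pi_aw^a$, where $w^a$ is a policy in the subtree below $a$. If $g^a$ denotes suboptimality in that subtree, then (4) gives

$$\bar g_\mu(w)=\sum_a\pi_a\big(\Delta_a+g^a(w^a)\big).\tag{6}$$

**Lemma 4.** $\ \varepsilon^2H(\varepsilon)/4\le\bar d(\varepsilon)\le4\varepsilon^2H(\varepsilon)$.

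**Proof.** Let $H=H(\varepsilon)$, and let $\omega^a$ attain $d_a(\varepsilon_a)$. Put $\omega=\sum_ap_a\omega^a$ with $p_a=d_a(\varepsilon_a)/(\varepsilon_a^2H)$. For $w\in\bar W_\mu(\varepsilon)$, Lemma 1 and (6) give

$$\chi(w,\omega)\le H\sum_a\pi_a^2\max\{\varepsilon_a,g^a(w^a)\}^2\le H\big(\varepsilon+\bar g_\mu(w)\big)^2\le4\varepsilon^2H.$$

Conversely, let $\omega$ attain $\bar d(\varepsilon)$, and let $p_a$ now be its mass below $a$. A policy $w^a$ with $g^a(w^a)\le\varepsilon_a$ has $\bar g_\mu(w^a)\le2\varepsilon_a$. Lemma 1 therefore gives $\chi(w^a,\omega)\le(2\varepsilon_a/\varepsilon)^2\bar d(\varepsilon)$. The supremum of the left-hand side over such policies is at least $d_a(\varepsilon_a)/p_a$. Solve for $p_a$ and sum over $a$. $\square$

**Proof of Theorem 2.** Repeat the proof of Theorem 1 for the barred tree and the policies $\bar\omega^j$. Only the choice of $P$ changes, because the root regularizer is no longer strongly convex.

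Let $w^{a*}$ be optimal below $a$. The polytope of action distributions with $\sum_a\pi_a\Delta_a\le r$ has at most $K^2$ vertices. Let $P$ consist of the policies $\sum_a\pi_aw^{a*}$ for these vertices. By (6), $P\subseteq\bar W_\mu(r)$. For $w\in\bar W_\mu(r)$, the policy $\sum_a\pi_aw^{a*}$ lies in the convex hull of $P$. Its distance from $w$ is at most $2$. If $\Lambda<\infty$, it is also at most

$$\sum_a\pi_a\sqrt{2\Lambda g^a(w^a)}\le\sqrt{2\Lambda r}.$$

So the same $b$ is valid, and $2|P|+e\le3K^2$.

Taking $a_n$ and then following a maximizing policy for $x$ maximizes the barred objective at $x$. If $x$ is $\varepsilon$-accurate for the barred tree, Lemma 2 and (6) give $\Delta_{a_n}\le\varepsilon/4$. Lemma 4 converts $\bar d(\varepsilon)$ into $H(\varepsilon)$. $\square$

**Proof of Theorem 3.** Let $\eta=\sigma\sqrt{2L\log(8L/\delta)/m}$ and $\xi=x-\mu$. Both $x^J$ and $x$ use at least $m/L$ outcomes per leaf. Each of the events $\|x^J-\mu\|_\infty>\eta$ and $\|\xi\|_\infty>\eta$ therefore has probability at most $\delta/4$.

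Outside the first event, (2) and stability give

$$\|w^*\|_{1/N}\le\|w_{x^J}\|_{1/N}+\sqrt{L/m}\,\|w^*-w_{x^J}\|_1\le\frac1{\sqrt{(1-\lambda)n}}+\Lambda\eta\sqrt{L/m}.$$

Conditionally on steps 1 and 2, with probability at least $1-\delta/2$,

$$|\langle w^*,\xi\rangle|\le\sigma\|w^*\|_{1/N}\sqrt{2\log(4/\delta)}.$$

On the intersection of the three good events, smoothness yields

$$|V_n-V^*|\le\sigma\sqrt{\frac{2\log(4/\delta)}{(1-\lambda)n}}+\Lambda\eta^2+\frac\Lambda2\eta^2.$$

Substituting $\eta$ and $m$ gives the claim. $\square$

**Proof of Theorem 4.** Let $T_\ell$ be the number of simulations of leaf $\ell$. We use three standard facts (Lattimore & Szepesvári, 2020, Chapters 14 and 15). The divergence between the laws of the transcript under $\mu$ and $\nu$ is

$$\mathrm{KL}(\mu,\nu)=\sum_\ell\mathbb E_\mu[T_\ell]\frac{(\mu_\ell-\nu_\ell)^2}{2\sigma^2}.$$

For every event $E$, the Bretagnolle–Huber inequality and data processing give

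$$\mathbb P_\mu(E)+\mathbb P_\nu(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mu,\nu)},\tag{7}$$

$$\mathrm{KL}(\mu,\nu)\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\nu(E)}-\log2.\tag{8}$$

(a) We may assume $\mathbb E_\mu T<\infty$. Write $\mathbb E_\mu T_\ell=\omega_\ell\,\mathbb E_\mu T$ with $\omega\in\mathcal P$. If some $w\in W_\mu(\varepsilon)$ has $w_\ell>0=\omega_\ell$, take $\xi=(4\varepsilon/w_\ell)e_\ell$. Otherwise, let $w$ maximize $\chi(\cdot,\omega)$ on $W_\mu(\varepsilon)$, and take $\xi_\ell=4\varepsilon w_\ell/(\omega_\ell\chi(w,\omega))$. In both cases,

$$\langle w,\xi\rangle=4\varepsilon,\qquad\sum_\ell\omega_\ell\xi_\ell^2\le16\varepsilon^2/d_\mu(\varepsilon).$$

The instance $\nu=\mu+\xi$ has $F(\nu)\ge F(\mu)+3\varepsilon$. No answer is within $\varepsilon$ of both values, so (7) gives the claim.

For actions, let $H'=\sum_{a\ne a^*}d_a(\Delta_a)/\Delta_a^2$, and let $T_a$ count the simulations below $a$. Some $a\ne a^*$ satisfies $\mathbb E_\mu[T_a]\Delta_a^2/d_a(\Delta_a)\le\mathbb E_\mu T/H'$. Apply the construction in that subtree with $\varepsilon=\Delta_a$. It makes $a$ the unique best action, and (7) applies again.

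(b) Let $B$ bound $|\Psi|$ and $|\bar\Psi|$, and fix $A>2B$. Number the leaves so that leaves $2,\dots,\lceil L/2\rceil+1$ lie outside the root branch of leaf $1$. Let $\mu_\ell=-A\ell$. Obtain $\nu^j$ by changing the mean of leaf $j$ to $Aj$, and put $\varepsilon_j=Aj$. Then

$$F(\nu^j)-F(\mu)\ge Aj+A-2B>\varepsilon_j.$$

We first bound the capacity of $\nu^j$. We have $g_{\nu^j}(w)\ge A\sum_{\ell\ne j}w_\ell(j+\ell)-2B$. Every $w\in W_{\nu^j}(\varepsilon_j)$ therefore satisfies $\sum_\ell w_\ell(j+\ell)\le4j$. Take $\omega_\ell\propto(j+\ell)^{-2}$, whose normalizing sum is at most $1/j$. This gives $d_{\nu^j}(\varepsilon_j)\le16j$. The same argument applies to $\bar d$.

By assumption, $V_n\to F(\mu)$ in probability under $\mu$. So $E=\{|V_n-F(\nu^j)|>\varepsilon_j\}$ has $\mathbb P_\mu(E)\to1$. By (8),

$$\frac{(2Aj)^2}{2\sigma^2}\liminf_n\frac{\mathbb E_\mu T_j}n\ge I_{\nu^j}(\varepsilon_j)\ge\frac{A^2j}{16\kappa\sigma^2}.$$

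Thus $\liminf_n\mathbb E_\mu T_j/n\ge1/(32\kappa j)$. Summing over $j$ gives $\kappa\ge(\log L)/32$.

For actions, let $E$ be the event that $a_n$ leads to leaf $1$. This action is the unique best one under $\mu$, so $\mathbb P_\mu(E)\to1$. Under $\nu^j$ with $2\le j\le\lceil L/2\rceil+1$, its gap exceeds $\varepsilon_j$, and Lemma 4 gives $H(\varepsilon_j)\le64j/\varepsilon_j^2$. Hence $\liminf_n\mathbb E_\mu T_j/n\ge1/(128\kappa j)$. The sum of $1/j$ over this range is at least $\log(1+L/4)$.

(c) Let $\nu=\mu+\varepsilon'\mathbf 1$ with $\varepsilon'>\varepsilon$. Then $F(\nu)=F(\mu)+\varepsilon'$ and $\mathrm{KL}(\nu,\mu)\le n\varepsilon'^2/(2\sigma^2)$. By consistency, $\mathbb P_\nu(|V_n-F(\mu)|>\varepsilon)\to1$. Apply (8) with the instances exchanged, and let $\varepsilon'\downarrow\varepsilon$. $\square$

**Proof of Corollaries 1 and 3.** For $w\in W_\mu(\varepsilon)$, put $v=(w-w^*)_+$. Suppose that a positive vector $u$ satisfies $\sum_\ell v_\ell^2/u_\ell^2\le1$ for all such $w$. Let $N_\ell=w_\ell^*+u_\ell^2/\|u\|_2$, whose sum is $1+\|u\|_2$. By Cauchy–Schwarz,

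$$\frac{w_\ell^2}{N_\ell}\le\frac{(w_\ell^*+v_\ell)^2}{N_\ell}\le w_\ell^*+\|u\|_2\frac{v_\ell^2}{u_\ell^2}.$$

Normalizing $N$ gives $d(\varepsilon)\le(1+\|u\|_2)^2$.

Growth gives $\|v\|_1=\frac12\|w-w^*\|_1\le\sqrt{\Lambda\varepsilon/2}$. The choice $u_\ell^2=\Lambda\varepsilon/2$ proves Corollary 1.

For Tsallis entropy, the bracket in (4) at $x=\mu$ equals

$$\frac\tau2\|\pi_s-\pi_s^*\|_2^2+\sum_a\pi_s(a)(\theta_s-Q_\mu(s,a))_+.$$

Hence $\sum_\ell v_\ell\zeta_\ell\le\varepsilon$. With $u_\ell^2=\min\{\Lambda\varepsilon,2\varepsilon^2/\zeta_\ell^2\}$, we get $\sum_\ell v_\ell^2/u_\ell^2\le\frac12+\frac12$. This proves Corollary 3. $\square$

**Proof of Corollary 2.** Rescale so that $\tau=1$. Composing the backups gives

$$F(\mu+\xi)-F(\mu)=\log\sum_\ell w_\ell^*e^{\xi_\ell}.$$

For the lower bound, let $\omega$ attain $d=d(\varepsilon)$. The perturbation $\Gamma_\ell e_\ell$ raises $F$ by $\varepsilon$, so some $w$ has $w_\ell\Gamma_\ell=\varepsilon+g_\mu(w)$. Lemma 1 gives $w_\ell\le\sqrt{d\,\omega_\ell}\,(1+g_\mu(w)/\varepsilon)$. Therefore $d\,\omega_\ell\ge\varepsilon^2/\Gamma_\ell^2$, and summing gives $d\ge S(\varepsilon)$.

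For the upper bound, let $N_\ell=w_\ell^*+\varepsilon^2/\Gamma_\ell^2$, and suppose that $\sum_\ell N_\ell\xi_\ell^2\le\varepsilon^2$. Then $\sum_\ell w_\ell^*|\xi_\ell|\le\varepsilon$ and $\sum_\ell\xi_\ell^2/\Gamma_\ell^2\le1$. Since $|\xi_\ell|\le\Gamma_\ell$, the exponential series gives

$$e^{\xi_\ell}\le1+|\xi_\ell|+\frac{\xi_\ell^2}{\Gamma_\ell^2}(e^{\Gamma_\ell}-1).$$

Using $w_\ell^*(e^{\Gamma_\ell}-1)=e^\varepsilon-1$, we obtain $F(\mu+\xi)-F(\mu)\le\log(e^\varepsilon+\varepsilon)\le2\varepsilon$. Thus $\langle w,\xi\rangle\le3\varepsilon$ for every $w\in W_\mu(\varepsilon)$. Maximizing over $\xi$ gives $\|w\|_{1/N}\le3$. Since $\sum_\ell N_\ell=1+S(\varepsilon)$, the claim follows. $\square$

**Proof of Theorem 5.** Let $\varphi_j=\min\{1/K,c_0/\log(j+1)\}$. In the first $n$ simulations, every action has conditional probability at least $\varphi_n$.

We use two consequences of Ville's inequality for exponential supermartingales. First, for adapted indicators $X_t$ with conditional means $q_t$,

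$$\mathbb P\Big(\sum_tq_t\ge A,\ \sum_tX_t\le A/2\Big)\le e^{-A/8}.\tag{9}$$

Second, let $G_k$ be the event that, for all leaves $\ell$ and all $j\ge k$, the average of the first $j$ outcomes of $\ell$ is within $\eta$ of $\mu_\ell$. Then

$$\mathbb P(G_k^c)\le2Le^{-k\eta^2/(2\sigma^2)}.\tag{10}$$

Fix $0<\eta\le\min\{1,\varepsilon\}$, smaller than half of every positive root gap. Node values are $1$-Lipschitz in the leaves. On $G_k$, neither error can therefore occur once every leaf has $k$ visits.

(a) Each simulation reaches each leaf with conditional probability at least $\varphi_n^D$. Apply (9) and (10) with $A=n\varphi_n^D$ and $k=\lceil A/2\rceil$.

(b) Put

$$M=\|\mu\|_\infty+1,\qquad\beta=\frac{e^{-2M/\tau}}{L^2},\qquad k=\Big\lceil\frac{\beta n\varphi_n}{8DL}\Big\rceil.$$

The softmax policy reaches $s$ with probability $\exp((V_x(s)-V_x(s_0))/\tau)$. Mixing with the uniform distribution keeps at least a fraction $1/K$ of each action probability. So E3W reaches $s$ with at least $1/L$ times this probability.

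Call a simulation *exceptional* if, at its start, the largest leaf estimate is attained at a leaf with fewer than $k$ visits. That leaf is then reached with probability at least $L^{-2}$. Leaves with fewer than $k$ visits can be selected at most $Lk$ times in total. By (9), there are fewer than $2L^3k=o(n)$ exceptional simulations, except with probability at most $e^{-Lk/4}$.

Now consider a nonexceptional simulation on $G_k$. All leaf estimates are at most $M$, so $V_x(s_0)\le M+\tau\log L$. A node $s$ with at least $Lk$ visits has a leaf below it with at least $k$ visits, so $V_x(s)\ge-M$. Such a node is reached with probability at least $\beta$, and so is the root.

Split the simulations into $D$ blocks of length $\lfloor n/D\rfloor$. For large $n$, on the events above, each block has at least $n/(2D)$ nonexceptional simulations. Suppose that $h=0$, or that all nodes at depth $h$ have $Lk$ visits after block $h$. In block $h+1$, the conditional probabilities of reaching a given node at depth $h+1$ then sum to at least $A=\beta n\varphi_n/(2D)$. By (9), that node receives at least $A/2\ge Lk$ visits, outside an event of probability $e^{-A/8}$.

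By induction, every leaf receives at least $k$ visits. The number of excluded events does not depend on $n$, and each has probability at most $\exp(-cn/\log n)$.

(c) Let $u=1/(D+1)$, $\tau=u/(4D)$ and $\varepsilon=u/4$. Fix a path $s_0,\dots,s_D$, and give the leaf $s_D$ mean $1$. Give mean $b_h=(D-h)u$ to all leaves whose path leaves it at $s_h$, and put $b_D=0$.

For both entropies, $\max_aq_a\le\Omega_s^*(q)\le\max_aq_a+\tau$. A node value therefore exceeds the largest leaf value below it by an amount in $[0,u/4]$. In particular, $V^*\ge1$, and the unique best root action leads to $s_1$.

Generate the outcomes of every leaf in advance, and require the following three events.

1. All running averages of the leaves other than $s_D$ stay within $u/4$ of their means. This has positive probability. Indeed, Šidák's inequality states that $\mathbb P(\bigcap_j\{|Z_j|\le t\})\ge\prod_j\mathbb P(|Z_j|\le t)$ for centered jointly Gaussian variables, and here the tail probabilities are summable.
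2. The first outcome of $s_D$ is at most $-\tau\log n$. This has probability $\exp(-O(\log^2n))$.
3. The first $L$ simulations visit each leaf once. Given the outcomes, this has probability at least $\varphi_L^{DL}$.

Suppose that $s_D$ has not been visited a second time. At each $s_h$, the child on the path has estimate at most $b_{h+1}+u/2=b_h-u/2$. The other child has estimate at least $b_h-u/4$. The recommended action is then wrong, and the root estimate is at most $1-u/2$. Both errors occur, so it remains to bound from below the probability of never returning to $s_D$.

Use independent uniform variables $U_{h,j}$ for the $j$-th visit to $s_h$ after the first $L$ simulations. The action on the path is taken when $U_{h,j}$ is at most its probability. At that visit, $N(s_h)\ge j$.

*Tsallis entropy.* The two estimates at $s_h$ differ by at least $u/4\ge\tau$. The regularized policy therefore puts zero mass on the path, and E3W follows it with probability at most $\varphi_j$. Define

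$$t_0=n,\qquad t_{h+1}=2\sum_{1\le j\le t_h}\varphi_j,$$

so that $t_h=O(n/\log^hn)$. For each $h\le D-2$, Markov's inequality shows that, with probability at least $1/2$, at most $t_{h+1}$ indices $j\le t_h$ have $U_{h,j}\le\varphi_j$. On these events, $s_{D-1}$ receives at most $t_{D-1}$ further visits up to any return to $s_D$ by time $n$.

Require also that $U_{D-1,j}>\varphi_j$ for all $j\le t_{D-1}$. This has probability at least $e^{-t_D}$, because $1-p\ge e^{-2p}$ for $0\le p\le3/4$. The $D$ events are independent, and together they prevent a return. Therefore

$$p_n\ge2^{-D}\exp\big(-t_D-O(\log^2n)\big)\ge\exp(-Cn/\log^Dn).$$

This argument only needs the temperatures to be at most $\tau$, so it covers discounting. If the tree is expanded one node at a time, event 3 is replaced by a fixed finite sequence of simulations that expands it completely and evaluates each leaf once.

*Maximum entropy.* The sibling of $s_D$ has a positive estimate, so softmax gives $s_D$ probability at most $1/n$ at their parent. Require $U_{D-1,j}>\varphi_j+1/n$ for all $j\le n$. This prevents a return and has probability at least $e^{-t_1-2}$ for $n\ge4$. Hence $p_n\ge\exp(-Cn/\log n)$. $\square$
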